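# Bounds Only Freeze Literals: A Short Proof for Grounding FO and FO(ID) with Bounds

Claude

*Autonomous unpublished manuscript*

## Abstract

Grounding with bounds, due to Wittocx, Mariën and Denecker, inserts into a theory information on where its subformulas are certainly true or certainly false. Their main result has three parts. Inserting bounds and asserting them preserves the models of a first-order (FO) theory. For a satisfiable FO instance in term normal form, atom-based and atom-equal bounds do not enlarge the grounding. Under totality and polarity conditions, models are also preserved for FO(ID), which adds inductive definitions to FO.

We derive these results from one observation. Relative to a structure that satisfies the bounds, inserting them amounts to replacing some occurrences of ground *literals* by their truth values. This removes the inductions over transformed formulas in the original proofs.

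We obtain the size bound for each literal separately, and without assuming that the bounds are atom-based. The original size statement follows when all function symbols are interpreted by the input. We show that it can fail otherwise, and that it holds for all vocabularies once the function axioms are counted and simplified as well.

## 1. Introduction

A grounder turns a first-order theory and finite input data into a propositional theory with the same solutions. Its output can be very large. Wittocx, Mariën and Denecker (2010), henceforth WMD, reduce it by attaching *bounds* to subformulas. A bound is a condition on the data under which the subformula has a known truth value in every solution.

Since bounds are inserted at every level of a formula, WMD analyse their effect by several inductions over the transformed formula. The following example suggests that it is enough to look at the leaves.

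**Example 1.** Let $E$ be given by the data, and consider the sentence
$$\forall x\ (\neg E(x) \lor (P(x) \lor Q(x))).$$
If $E(d)$ holds, then $P(d) \lor Q(d)$ is certainly true, and inserting this bound turns the disjunction into $\top$. Neither disjunct is certainly true. But fix any one model, and replace the disjuncts that are true *in that model* by $\top$. After simplification, the outcome is the same.

The grounder does not know a model, but a proof may choose one. We show that all bounds can be traded in this way for constants at the leaves. What remains is to compare literals.

Sections 2 and 3 fix the notation. Section 4 proves the reduction to literals and treats FO, and Section 5 treats FO(ID). Section 6 compares the argument with earlier work. We prove the following statements.

- An FO theory is equivalent to its transformation together with the assertion of its bounds (Theorem 7; WMD's Theorem 16 and Proposition 21).
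- For a satisfiable FO instance in term normal form and atom-equal bounds, no literal occurs more often in the new grounding than in the old one (Theorem 9; WMD's Proposition 23). If there are function symbols outside the input, their axioms must be counted and simplified. Without this correction, WMD's statement is false (Example 2).
- The equivalence extends to FO(ID) under exactly WMD's totality and polarity conditions (Theorem 11; WMD's Proposition 42).

The proofs use none of WMD's results. The only result we import is that the well-founded model is well defined.

## 2. Preliminaries

### 2.1 First-Order Logic

Formulas are built from atoms, $\top$ and $\bot$ using $\neg, \land, \lor, \forall$ and $\exists$. We write $\varphi \supset \psi$ for $\neg\varphi \lor \psi$. An occurrence of a subformula is *positive* if it lies under an even number of negations, and *negative* otherwise. A formula is in *term normal form* (TNF) if only atoms are negated and each atom has the form $P(\bar x)$, $F(\bar x) = y$ or $x = y$.

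Domains are nonempty, and domain elements serve as their own names. If $\varphi[\bar x]$ has free variables $\bar x$ and $\bar d$ is a tuple of domain elements, then $\varphi[\bar d]$ is an *instance* of $\varphi$.

A *three-valued structure* $J$ interprets function symbols and equality as usual, and gives each atom $P(\bar d)$ one of the values $\mathbf f < \mathbf u < \mathbf t$. The value $J(\varphi)$ is given by Kleene's rules: $\land$ and $\forall$ take minima, $\lor$ and $\exists$ take maxima, and $\neg$ swaps $\mathbf t$ and $\mathbf f$. For structures with the same domain and functions, $J \le_p K$ means that every atom that is true or false in $J$ has the same value in $K$.

### 2.2 Ground Formulas

A *ground formula* is a tree of finite depth. Its inner nodes are conjunctions and disjunctions, possibly infinite. Its leaves are variable-free literals or the *constants* $\top$ and $\bot$. Different occurrences of a literal are different leaves.

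To *simplify* a ground formula, work upwards from the leaves. A conjunction with a child $\bot$ becomes $\bot$, and children $\top$ of a conjunction are deleted. An empty conjunction becomes $\top$, and a conjunction with one child becomes that child. Disjunctions are treated dually. The result has the same three-valued meaning, and it either is a constant or contains no constants. Applying one of these rules in advance does not change the result. Hence, in a finite formula, we may replace leaves by constants in several rounds and simplify in between.

The following monotonicity property is folklore.

**Lemma 1.** *Assign truth values to the leaves of a ground formula $\gamma$, and suppose that $\gamma$ gets value $v \in \{\mathbf t, \mathbf f\}$. Let $S$ be the set of leaves with value $v$.*

1. *Every assignment that gives $v$ to all leaves in $S$ gives $v$ to $\gamma$.*
2. *If the leaves in $S$ are replaced by the constant for $v$, and any other leaves by arbitrary constants, then $\gamma$ simplifies to the constant for $v$.*

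*Proof.* Depending on its connective and on $v$, a node has value $v$ iff all its children do, or iff some child does. Part 1 follows by induction. For part 2, give the remaining literals value $\mathbf u$. The formula has value $v$ by part 1, whereas a formula without constants would have value $\mathbf u$. □

## 3. Model Expansion and Grounding

Let $T$ be a theory, $\sigma$ a part of its vocabulary, and $I_\sigma$ a $\sigma$-structure with domain $D$. *Model expansion* asks for models of $T$ that expand $I_\sigma$. The symbols outside $\sigma$ are *expansion symbols*. A variable-free literal without expansion symbols is an *input literal*.

For a sentence or instance $\alpha$, let $g(\alpha)$ be the ground formula obtained by expanding the quantifiers over $D$ and pushing the negations down to the atoms. For a ground formula $\gamma$, let $\mathrm{red}(\gamma)$ be the result of replacing the input literals by their values in $I_\sigma$ and simplifying. The *reduced grounding* of $\alpha$ is
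$$\mathrm{Gr}_{\mathrm{red}}(\alpha) = \mathrm{red}(g(\alpha)).$$
It has the same value as $\alpha$ in every three-valued structure expanding $I_\sigma$. An FO theory is grounded sentence by sentence. Sentences that become $\top$ are dropped, and repetitions are kept.

Suppose that $D$ is finite and $T$ is an FO theory in TNF. To read $\mathrm{Gr}_{\mathrm{red}}(T)$ propositionally, one adds the *function axioms*
$$\bigvee_{e \in D} F(\bar d) = e \qquad\text{and}\qquad F(\bar d) \neq e \,\lor\, F(\bar d) \neq e' \quad (e \neq e')$$
for each expansion function symbol $F$ occurring in $T$ and each tuple $\bar d$. We denote these axioms by $\Phi$. An assignment to the ground atoms over the expansion symbols occurring in $T$ satisfies $\mathrm{Gr}_{\mathrm{red}}(T)$ and $\Phi$ iff it describes a model of $T$ expanding $I_\sigma$.

## 4. Grounding with Bounds

We first recall WMD's definitions. Then we reduce their transformation to the replacement of literals, and read off its correctness and its effect on size.

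### 4.1 Bounds and the C-Transformation

**Definition 2.** A *c-map* $\mathcal C$ for $T$ over $\sigma$ assigns to each subformula $\varphi[\bar x]$ of $T$ two $\sigma$-formulas $\mathcal C^{\mathrm{ct}}(\varphi)$ and $\mathcal C^{\mathrm{cf}}(\varphi)$, called its *bounds*. Their free variables are among $\bar x$, and $T$ must entail
$$\forall \bar x\ (\mathcal C^{\mathrm{ct}}(\varphi) \supset \varphi) \qquad\text{and}\qquad \forall \bar x\ (\mathcal C^{\mathrm{cf}}(\varphi) \supset \neg\varphi).$$
The set of all these sentences is $\overline{\mathcal C}$. Those with $\varphi$ atomic form $\overline{\mathcal C}_A$. The c-map is *atom-based* if $\overline{\mathcal C}_A \models \overline{\mathcal C}$.

**Definition 3.** The *c-transformation* of a subformula $\varphi$ is
$$\mathcal C\langle\varphi\rangle = (\varphi' \land \neg\mathcal C^{\mathrm{cf}}(\varphi)) \lor \mathcal C^{\mathrm{ct}}(\varphi), \tag{1}$$
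where $\varphi'$ is $\varphi$ with each direct subformula replaced by its c-transformation. In particular, $\varphi' = \varphi$ for atoms. Transforming every sentence of $T$ gives $\mathcal C\langle T\rangle$. For an instance $\alpha = \varphi[\bar d]$, we write $\mathcal C\langle\alpha\rangle$ for $\mathcal C\langle\varphi\rangle[\bar d]$.

### 4.2 Freezing Literals

Fix a structure $I \models \overline{\mathcal C}$, finite or not, and let $I_\sigma$ be its restriction to $\sigma$. Let $\alpha$ be an instance of a subformula of $T$.

Each subformula instance $\psi[\bar d]$ met while expanding $\alpha$ gives a node of $g(\alpha)$. This node is $g(\psi[\bar d])$ if the occurrence of $\psi$ is positive, and $g(\neg\psi[\bar d])$ if it is negative. Call a node *settled* if it arises from some $\psi[\bar d]$ for which $\mathcal C^{\mathrm{ct}}(\psi)[\bar d]$ or $\mathcal C^{\mathrm{cf}}(\psi)[\bar d]$ holds in $I$. Since $I \models \overline{\mathcal C}$, the instance $\psi[\bar d]$ is true in $I$ in the first case and false in the second.

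**Definition 4.** A leaf of $g(\alpha)$ is *frozen* if it lies at or below a settled node that has the same truth value in $I$ as the leaf. Replacing each frozen leaf by its value in $I$ gives the ground formula $\alpha^*$.

**Lemma 5.** $\mathrm{Gr}_{\mathrm{red}}(\mathcal C\langle\alpha\rangle) = \mathrm{red}(\alpha^*)$.

*Proof.* Let $\gamma$ be $g(\alpha)$ with each outermost settled node replaced by its value in $I$. We show that both sides equal $\mathrm{red}(\gamma)$.

On the left, the bounds are $\sigma$-formulas and so reduce to constants. Where neither bound holds, (1) collapses to $\varphi'$. Where one holds, it collapses to the value in $I$ of the instance of $\varphi$. Negative occurrences are dual. This gives $\mathrm{red}(\gamma)$.

On the right, every frozen leaf lies at or below an outermost settled node. If such a node has value $v$ in $I$, then all its leaves with value $v$ are frozen. It therefore reduces to the constant for $v$, by Lemma 1(2). □

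**Corollary 6.** *If $K$ is a three-valued structure expanding $I_\sigma$, then $K(\mathcal C\langle\alpha\rangle) = K(\alpha^*)$.*

**Theorem 7.** *Let $\mathcal C$ be a c-map for an FO theory $T$. Then $T$ is equivalent to $\mathcal C\langle T\rangle \cup \overline{\mathcal C}$. If $\mathcal C$ is atom-based, $T$ is also equivalent to $\mathcal C\langle T\rangle \cup \overline{\mathcal C}_A$.*

*Proof.* Each of the theories compared entails $\overline{\mathcal C}$, so it suffices to consider structures $I \models \overline{\mathcal C}$. Freezing does not change the value of any leaf in $I$. Hence $I(\mathcal C\langle\alpha\rangle) = I(\alpha^*) = I(\alpha)$ for each sentence $\alpha$ of $T$. □

### 4.3 The Size of the Grounding

In this subsection, $T$ is an FO theory in TNF with a model expanding a finite structure $I_\sigma$.

**Definition 8.** A c-map is *atom-equal* if, for each predicate symbol $P$, the bounds of all atoms $P(\bar y)$ in $T$ come from one fixed pair of formulas by substituting the arguments $\bar y$. The same is required of the atoms $F(\bar y) = z$, for each function symbol $F$.

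For such a c-map, whether a bound holds for an instance of one of these atoms depends only on the resulting ground atom.

The reduced grounding of $\overline{\mathcal C}_A$ amounts to a set $L$ of literals, which we list without repetition, as WMD do. For each instance $A$ of an atom of $T$ over an expansion symbol, $L$ contains $A$ if its ct-bound holds in $I_\sigma$, and $\neg A$ if its cf-bound does. The assertions about input atoms reduce to $\top$, since $T$ has a model expanding $I_\sigma$.

Let $\Phi_L$ be the result of replacing in $\Phi$ the literals of $L$ by $\top$ and their complements by $\bot$, and simplifying. We write $+$ for the concatenation of ground theories. The *size* of a ground theory is its number of literal occurrences.

**Theorem 9.** *Let $T$ be an FO theory in TNF with a model expanding the finite structure $I_\sigma$, and let $\mathcal C$ be an atom-equal c-map for $T$. Then every literal occurs at most as often in*
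$$\mathrm{Gr}_{\mathrm{red}}(\mathcal C\langle T\rangle) + \Phi_L + L \qquad\text{as in}\qquad G = \mathrm{Gr}_{\mathrm{red}}(T) + \Phi .$$
*In particular, if all function symbols of $T$ are in $\sigma$, then $\Phi$ is empty and $\mathrm{Gr}_{\mathrm{red}}(\mathcal C\langle T\rangle \cup \overline{\mathcal C}_A)$ is at most as large as $\mathrm{Gr}_{\mathrm{red}}(T)$.*

*Proof.* Freeze with respect to a model $I$ of $T$ expanding $I_\sigma$. By atom-equality, every leaf carrying a literal of $L$ is settled, and hence frozen. By Lemma 5, $\mathrm{Gr}_{\mathrm{red}}(\mathcal C\langle T\rangle) + \Phi_L$ therefore arises from $G$ by replacing some leaves by constants and simplifying, and these leaves include all occurrences of literals of $L$. This process only deletes literal occurrences. Adding $L$ puts back one copy of each $\ell \in L$, so it remains to show that $\ell$ occurs in $G$.

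Since $T \models \overline{\mathcal C}_A$, the literal $\ell$ holds in every model of $T$ expanding $I_\sigma$. View $I$ as a propositional assignment and flip the atom of $\ell$. The only literal that turns from true to false is $\ell$. If $\ell$ did not occur in $G$, the new assignment would satisfy $G$ by Lemma 1(1). It would describe a model of $T$ expanding $I_\sigma$ in which $\ell$ is false, a contradiction. □

WMD do not fix a measure of size. Counting connectives as well leads to the same conclusion. Negations are counted with their literals. A sentence with $k$ literal occurrences has $k-1$ binary connectives, no sentence grows, and the members of $L$ have none.

WMD's Proposition 23 states the last inequality of Theorem 9 with no restriction on function symbols. Its proof flips only predicate atoms, and the unrestricted statement fails.

**Example 2.** Let $\sigma = \{R\}$, let $F$ be an expansion function symbol of arity zero, and let $T$ consist of
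$$\forall x\ (\neg R(x) \lor F = x).$$
Give $F = x$ the ct-bound $R(x)$ and the cf-bound $\exists y\ (R(y) \land y \neq x)$. Let all other bounds be $\bot$. This is an atom-based and atom-equal c-map.

Take $D = \{1, \dots, n\}$ with $n \ge 2$, and $R^{I_\sigma} = \{1\}$. Then $T$ has a model expanding $I_\sigma$, and $\mathrm{Gr}_{\mathrm{red}}(T)$ is the single literal $F = 1$. However, $\mathrm{Gr}_{\mathrm{red}}(\mathcal C\langle T\rangle \cup \overline{\mathcal C}_A)$ consists of the $n$ literals $F = 1,\ F \neq 2, \dots, F \neq n$. Adding the unsimplified axioms $\Phi$ to both sides leaves the excess unchanged. This is why Theorem 9 uses $\Phi_L$.

## 5. Inductive Definitions

We now apply the same reduction to FO(ID). Domains may be infinite, and formulas need not be in TNF.

### 5.1 Well-Founded Inductions

An FO(ID) theory consists of FO sentences and definitions. A *definition* $\Delta$ is a finite set of rules $\forall \bar x\ (P(\bar x) \leftarrow \varphi)$, where $\varphi$ is an FO formula with free variables among $\bar x$. The predicates in the heads are *defined*, and all other symbols are *open*. We call $\varphi[\bar d]$ a *body of* $P(\bar d)$. Like WMD, we assume that no predicate of $\sigma$ is defined.

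**Definition 10.** A *well-founded induction* for $\Delta$ above a structure $I$ is a sequence $(J_\xi)_{\xi \le \beta}$ of three-valued structures. The stage $J_0$ agrees with $I$ on the open symbols and makes all defined atoms unknown. A limit stage is the $\le_p$-supremum of the earlier stages. A step from $J$ to its successor $J'$ is of one of two kinds:

- (a) it makes true an unknown defined atom that has a body true in $J$;
- (b) it makes false a nonempty set of unknown defined atoms, all of whose bodies are false in $J'$.

The stages increase strictly in $\le_p$, so every induction extends to one that cannot be continued. All such terminal inductions end in the same structure, the *well-founded model* $\mathrm{wfm}_\Delta(I)$ (Denecker & Vennekens, 2007). Thus
$$J \le_p \mathrm{wfm}_\Delta(I) \quad\text{for every stage } J \text{ of an induction for } \Delta \text{ above } I. \tag{2}$$
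A two-valued structure $I$ *satisfies* $\Delta$ if $\mathrm{wfm}_\Delta(I) = I$. The definition is *total* if $\mathrm{wfm}_\Delta(I)$ is two-valued for every two-valued $I$.

### 5.2 Bounds for Definitions

A c-map for an FO(ID) theory also assigns bounds to the subformulas of rule bodies. The definition $\mathcal C\langle\Delta\rangle$ is obtained by transforming the bodies of $\Delta$, and $\mathcal C\langle T\rangle$ transforms both sentences and definitions. Lemma 5 and Corollary 6 use only that $I \models \overline{\mathcal C}$, so they apply to bodies unchanged.

Some restriction on the bounds is needed, since replacing the body of $P \leftarrow P$ by $\top$ changes the meaning of the rule. WMD's conditions exclude this kind of replacement.

**Theorem 11.** *Let $\mathcal C$ be a c-map for an FO(ID) theory $T$, and let $\Delta$ be a definition of $T$. Suppose that for every subformula $\psi$ of a body of $\Delta$ and every defined predicate $P$ of $\Delta$ occurring in $\psi$:*

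1. *if $\Delta$ is not total, both bounds of $\psi$ are $\bot$;*
2. *if $\psi$ occurs positively in a body and $P$ positively in $\psi$, then $\mathcal C^{\mathrm{ct}}(\psi) = \bot$;*
3. *if $\psi$ occurs negatively in a body and $P$ negatively in $\psi$, then $\mathcal C^{\mathrm{cf}}(\psi) = \bot$.*

*Then a structure $I \models \overline{\mathcal C}$ satisfies $\Delta$ iff it satisfies $\mathcal C\langle\Delta\rangle$.*

*Proof.* Freeze with respect to $I$. By Corollary 6, inductions for $\mathcal C\langle\Delta\rangle$ above $I$ can be computed with the bodies $\alpha^*$, where $\alpha$ ranges over the bodies in $\Delta$. If $\Delta$ is not total, only literals over open symbols are frozen. These have their value in $I$ at every stage, so the two definitions have the same inductions.

Now let $\Delta$ be total. Conditions 2 and 3 ensure that a settled node that is true in $I$ has no unnegated defined atom among its leaves. So *no unnegated defined atom is replaced by $\top$*. It follows that any step from $J$ to $J'$ for $\Delta$, with $J \le_p I$, is also a step for $\mathcal C\langle\Delta\rangle$:

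- (a) A leaf that is true in $J$ is true in $I$, so it is not replaced by $\bot$. By Lemma 1(1), $J(\alpha) = \mathbf t$ implies $J(\alpha^*) = \mathbf t$.
- (b) A leaf that is false in $J'$ is either false in $J$, and hence in $I$, or an unnegated defined atom. In neither case is it replaced by $\top$. By Lemma 1(1), $J'(\alpha) = \mathbf f$ implies $J'(\alpha^*) = \mathbf f$.

Take a terminal induction for $\Delta$ above $I$. If $I \models \Delta$, all its stages are $\le_p I$. It is then an induction for $\mathcal C\langle\Delta\rangle$ that ends in $I$, so $I \models \mathcal C\langle\Delta\rangle$.

If $I \not\models \Delta$, its last stage is two-valued and differs from $I$. Hence there is a first stage $J' \not\le_p I$, which is necessarily a successor stage. The sequence up to and including $J'$ is an induction for $\mathcal C\langle\Delta\rangle$. By (2), $I \not\models \mathcal C\langle\Delta\rangle$. □

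**Corollary 12.** *If the conditions of Theorem 11 hold for every definition of an FO(ID) theory $T$, then both conclusions of Theorem 7 hold for $T$.*

*Proof.* Argue as in Theorem 7, using Theorem 11 for the definitions. □

## 6. Related Work

**The Original Proofs** The framework and the three results are due to WMD, and we know of no other proof of the size bound or of the result on definitions. Two steps above follow their arguments. One is flipping an atom in Theorem 9, which we apply to signed literals. The other is following a single well-founded induction for both definitions in Theorem 11.

The difference lies in what supports these steps. WMD use three separate inductions over c-transformed formulas:

- Proposition 18 compares the reduced groundings under two c-maps. Its proof is sketched.
- Lemma 43 compares a formula with its transformation in the precision order.
- Lemma 44 compares them in the truth order, according to polarity, after a set of atoms is made false. Its inductive cases are omitted.

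Lemma 5 makes all three unnecessary. The first is replaced by the remark that substituting constants only deletes literals. The other two are replaced by items (a) and (b) in the proof of Theorem 11, each of which inspects a single leaf.

**Bounds in Grounders** Replacing a subformula instance by its known value is how WMD's Algorithm 1 works. It is also the basis of grounding over the *bound structures* of Vaezipoor, Mitchell and Mariën (2011). That view is the first half of the proof of Lemma 5. The second half, which uses a fixed structure to move the replacement to the leaves, is the step we add. Wittocx, Denecker and Bruynooghe (2013) develop propagation methods, including symbolic ones, for FO and FO(ID). Our proofs do not depend on how bounds are computed. Van Caudenberg, Ek, Cantero and Bogaerts (2026) certify individual runs of a grounder for FO theories in a normal form with guarded quantifiers.

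**Simplifying Logic Programs** Evaluating negative body literals in a fixed interpretation, while leaving positive atoms to be derived, is familiar from the reduct of Gelfond and Lifschitz (1988). Freezing shows that WMD's polarity conditions have a similar effect. Kaminski and Schaub (2021, Theorem 8) prove that removing the rules whose bodies are false in the well-founded model preserves that model. Theorem 11 concerns bounds that may come from other parts of the theory, so it must also cover structures that do not satisfy the definition.

## 7. Conclusions

Relative to a structure that satisfies the bounds, the c-transformation only freezes occurrences of literals. Equivalence for FO holds because frozen literals keep their values. The size bound for satisfiable FO instances and atom-equal c-maps holds because each added unit replaces at least one deleted occurrence, provided that function axioms are counted and simplified. The extension to total definitions holds because WMD's conditions never freeze an unnegated defined atom to $\top$. In the other definitions, they freeze no defined literal at all.

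## References

Denecker, M., & Vennekens, J. (2007). Well-founded semantics and the algebraic theory of non-monotone inductive definitions. In *Logic Programming and Nonmonotonic Reasoning (LPNMR 2007)*. Springer.

Gelfond, M., & Lifschitz, V. (1988). The stable model semantics for logic programming. In *Proceedings of the Fifth International Conference and Symposium on Logic Programming*, pp. 1070–1080. MIT Press.

Kaminski, R., & Schaub, T. (2021). On the foundations of grounding in answer set programming. arXiv:2108.04769.

Vaezipoor, P., Mitchell, D., & Mariën, M. (2011). Lifted unit propagation for effective grounding. arXiv:1109.1317.

Van Caudenberg, D., Ek, A., Cantero, C., & Bogaerts, B. (2026). Towards a certifying grounder. arXiv:2607.21199.

Wittocx, J., Denecker, M., & Bruynooghe, M. (2013). Constraint propagation for first-order logic and inductive definitions. *ACM Transactions on Computational Logic*, 14(3). arXiv:1008.2121.

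Wittocx, J., Mariën, M., & Denecker, M. (2010). Grounding FO and FO(ID) with bounds. *Journal of Artificial Intelligence Research*, 38, 223–269. arXiv:1401.3840.
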